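\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\res}{\mathtt{res}}
\newcommand{\Root}{\mathtt{Root}}
\newcommand{\samplecell}{\mathtt{s\_cell}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Cells with Delineable Boundaries: A Doubly Exponential Lower Bound for One Quartic in Every Fixed Variable Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Many solvers for polynomial formulas over the reals replace a full cylindrical algebraic decomposition by individual cells, which may overlap. Each cell is bounded by roots of polynomials that are delineable over its base. It is proved that this requirement alone forces doubly exponentially many cells. For every $n\ge120$ we construct, in polynomial time, one polynomial $f$ of degree at most four in $n$ variables such that, in every fixed variable order, at least $2^{2^{n-9\sqrt n-21}}$ such cells inside $\{f\le0\}$ are needed to cover almost all of $\{f<0\}$. The bounding polynomials may have any degrees and any real coefficients. The sample-cell projection of Li and Xia needs at most $2^{2^{n+3}}$ cells for any quartic, so no operator that keeps delineable boundaries can lower its worst-case double exponent by more than $O(\sqrt n)$. The same lower bound holds for the number of lemmas in refutations that explain conflicts by such cells, however the Boolean reasoning is done.
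\end{abstract}

\section{Introduction}

Most complete SMT (Satisfiability Modulo Theories) solvers for non-linear real arithmetic are built on cylindrical algebraic decomposition (CAD) \cite{Collins,McCallum}. Satisfiability can be decided in time singly exponential in the number $n$ of variables \cite{Renegar}, but a CAD may need doubly exponentially many cells, as Davenport and Heintz showed \cite{DH}. Brown and Davenport \cite{BD} obtained a double exponent of about $n/3$ for one variable order, and one of order $\sqrt n$ for all variable orders at once.

Jovanovi\'c and de Moura \cite{JdM} avoided the full decomposition by a search in the style of Conflict-Driven Clause Learning (CDCL), in which each conflict is explained by one cell. Such a cell can be built directly, by the method of Brown and Ko\v{s}ta \cite{BK}, the sample-cell projection of Li and Xia \cite{LX}, or the levelwise method \cite{Levelwise}. Non-uniform CADs \cite{NuCAD} and cylindrical algebraic coverings \cite{CAC} are also assembled cell by cell. The classical lower bounds use a partition whose cells lie in common cylinders, so they do not carry over. In fact the instances of \cite{BD} are linear, and hyperplane arrangements can be cut into singly exponentially many cells with linear bounds \cite{EHKS}.

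Li and Xia state a singly exponential complexity for their operator and their algorithm. Their analysis counts polynomials but not degrees, and the growth of degrees under iterated resultants is a well-known difficulty. One may hope to escape it by choosing better cells. Recent proposals insert auxiliary polynomials of low degree \cite{Promies} or weaken the conditions on the polynomials that do not bound the cell \cite{Projective}. Apart from a piecewise linear variant in \cite{Promies}, they keep one requirement: \emph{a polynomial that bounds a cell is delineable over the base of that cell.} This is what makes ``the $j$th root of $g$'' a continuous function. We call an open cell with this property \emph{delineated}. Promies et al.\ \cite{Promies} note that the discriminants needed for delineability preserve part of the degree growth in their method. We know of no earlier doubly exponential lower bound that applies to every choice of delineated cells.

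In this paper, we prove such a bound. Consider the task of covering $\{f<0\}$, up to a set of measure zero, by delineated cells on which $f\le 0$. All cells use the same variable order, but they may overlap, and their bounding polynomials need not come from any projection operator. Let $d\ge2$.
\begin{itemize}
\item For $n\ge120$ there is one polynomial $f$ of degree at most $2d$ for which the task needs at least
\[ d^{\,2^{\,n-9\sqrt n-21}} \]
cells in every variable order. For $d>n\ge8$ the bound improves to $d^{2^{n-8}}$. That many of the cells also have a bounding polynomial of at least that degree (Theorem~\ref{th:main}).
\item Sample cells do the task with at most $d^{2^{n+3}}$ cells, for every $f$ of degree at most $2d$ and every order (Theorem~\ref{th:upper}). Their worst-case double exponent is therefore optimal among delineated cells up to $O(\sqrt n)$, and up to an additive constant when $d>n$.
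\item There are unsatisfiable conjunctions of two quartic inequalities whose refutations by delineated cells need $2^{2^{n-O(\sqrt n)}}$ lemmas, even when propositional reasoning is free (Theorem~\ref{th:lemmas}). In particular, the algorithm of \cite{LX} is not singly exponential.
\end{itemize}
For a CAD computed by projection and lifting, the first result raises the double exponent for all orders from $\Omega(\sqrt n)$ to $n-O(\sqrt n)$. The bounds of \cite{DH,BD}, on the other hand, need no delineability hypothesis.

The idea is as follows. If a cell is bounded by one sheet of an irreducible hypersurface, its base must avoid the projection of every crossing of two sheets, even a crossing far from the cell. We arrange that this projected locus again lies on an irreducible hypersurface with crossing sheets, of squared degree, and so on for almost $n$ levels. Squaring the degree by composing a map with itself goes back to \cite{DH}, and the factors of iterated discriminants that come from crossings are described in \cite{BM,LM}. Our contribution is to tie the sheets together by Galois conjugacy, so that no choice of bounding polynomials can separate them.

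Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:poly} constructs the polynomial, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:cdcl} treats sample cells and CDCL-style search, and Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:pre}

We write $[k]=\{1,\ldots,k\}$ and $I=(-1,1)$. Degree means total degree unless a variable is named. Vectors carry the Euclidean norm and matrices the operator norm. The words \emph{null} and \emph{almost all} refer to Lebesgue measure.

A nonzero polynomial $g\in\R[x_1,\ldots,x_k]$ is \emph{delineable} on a connected set $B\subseteq\R^{k-1}$ if its zero set in $B\times\R$ is the union of the graphs of finitely many continuous functions $\varphi_1<\cdots<\varphi_j$ on $B$, where $j\ge0$. These are its \emph{root functions}. Their graphs are its \emph{sections}, and the components of the rest of $B\times\R$ are its \emph{sectors}. We ask for neither analyticity nor constant multiplicities, so the usual notions imply this one.

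\begin{definition}
Fix a variable order, say $x_1\prec\cdots\prec x_n$. An \emph{open cell} is a set $C=C_n$ obtained from $C_0=\R^0$ by
\[ C_k=\{(y,v)\mid y\in C_{k-1},\ \ell_k(y)<v<h_k(y)\},\qquad k=1,\ldots,n. \]
Here $\ell_k<h_k$ on $C_{k-1}$, the function $\ell_k$ is continuous or identically $-\infty$, and $h_k$ is continuous or identically $+\infty$. The cell is \emph{delineated} if each finite $\ell_k$ and $h_k$ is given as a root function of a polynomial in $\R[x_1,\ldots,x_k]$ that is delineable on $C_{k-1}$. These are the \emph{bounding polynomials} of $C$.
\end{definition}

The set $C_k$ is the projection of $C$ to $\R^k$, and $C$ is homeomorphic to $C_k\times\R^{n-k}$ by a map that preserves the first $k$ coordinates. Hence the part of $C$ above a connected subset of $C_k$ is connected.

\begin{definition}
A \emph{delineated cover} for $f\in\R[x_1,\ldots,x_n]$, in a given variable order, is a finite family of delineated cells in that order such that $f\le0$ on every cell and almost every point of $\{f<0\}$ lies in some cell.
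\end{definition}

\begin{remark}
Suppose finitely many sets cover $\R^n$, each is null or a delineated cell, and $f$ is sign-invariant on each. Then the open cells on which $f<0$ form a delineated cover. So our lower bounds apply to every CAD, non-uniform CAD or covering of this kind, however it treats its lower-dimensional cells.
\end{remark}

We use the following property of resultants twice.
\begin{itemize}
\item[(R)] Let $P$ be irreducible and of positive degree in a variable $v$, and let $g$ not be divisible by $P$. Then $\res(P,g,v)\ne0$. Hence, for almost all real values of the other variables, $P$ and $g$ have no common root in $v$.
\end{itemize}

\section{The Hard Polynomial}\label{sec:poly}

In this section, we construct $f$ and describe its sheets. Fix $d\ge2$ and one of two settings.
\begin{enumerate}[(I)]
\item $n\ge120$, $r$ is the least odd integer with $r\ge\sqrt n$, $\nu=r^2$ and $s=9r$.
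\item $d>n\ge8$, $\nu$ is the odd one of $n$ and $n+1$, and $s=5$.
\end{enumerate}
Put
\[ m=n-s-1,\qquad D=d^{\,2^{m-2}}. \]
In setting (I) we have $r<\sqrt n+2$, so $m-2>n-9\sqrt n-21>0$. In setting (II) we have $m-2=n-8\ge0$.

Let $q(t)=\prod_{i=1}^{\nu}(t-i)$. Let $X(t;x)$ be the interpolation polynomial of degree less than $\nu$ in $t$ with $X(i;x)=x_i$ for $i\in[n]$ and $X(i;x)=0$ for $n<i\le\nu$. It is linear in $x=(x_1,\ldots,x_n)$, and $\nu!\,X$ has integer coefficients. A root of $q$ thus selects a variable. The first lemma shows that a generic perturbation makes all selections conjugate.

\begin{lemma}\label{lem:galois}
Let $K_0$ be a subfield of $\R$ and let $\tau\in\R$ be transcendental over $K_0$. The Galois group of $q(t)-\tau$ over $K_0(\tau)$ is the full symmetric group on its $\nu$ roots.
\end{lemma}
\begin{proof}
We use a theorem of Hilbert \cite[Sect.~4.4]{Serre}: if a complex polynomial $q$ of degree $\nu$ has $\nu-1$ distinct critical values, then $q(t)-Y$ has the full symmetric group over $\CC(Y)$. The group over $K_0(Y)\cong K_0(\tau)$ contains that group. So it suffices to check the critical values.

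There is one critical point in each interval $(j,j+1)$ with $j\in[\nu-1]$. Let $\mu_j$ be the maximum of $|q|$ on that interval. The identity $q(t+1)=q(t)\,t/(t-\nu)$ gives $|q(t+1)|<|q(t)|$ for non-integers $t\in(1,\nu/2)$. Hence $\mu_1>\cdots>\mu_{(\nu-1)/2}>0$. Since $\nu$ is odd, $q(\nu+1-t)=-q(t)$. The critical values are therefore the $\nu-1$ distinct numbers $\pm\mu_1,\ldots,\pm\mu_{(\nu-1)/2}$.
\done
\end{proof}

Next we encode three selections by $s$ equations of low degree. In setting (I) we use the evaluation scheme of Paterson and Stockmeyer \cite{PS}.

\begin{lemma}\label{lem:encode}
There are polynomial maps $E:\R^n\times\R^s\to\R^s$ and $U:\R^3\times\R^n\to\R^s$ over $\Q$, with $E(x,u)$ of degree at most $d$, $\nu!\,E$ integral and $U(t;x)$ affine in $x$, such that for all $t=(t_0,t_1,t_2)$ and all $x$:
\begin{enumerate}
\item[(E1)] $U_1(t;x)=X(t_1;x)$ and $U_2(t;x)=X(t_2;x)$;
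\item[(E2)] if $q(t_0)=0$ and $q(t_1)=q(t_2)=X(t_0;x)$, then $E(x,U(t;x))=0$;
\item[(E3)] the matrix $\partial E/\partial u$ at $(x,U(t;x))$ has determinant $\pm q'(t_0)q'(t_1)q'(t_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Three coordinates of $u$ will be $t_0,t_1,t_2$. Each other coordinate is defined as a polynomial in $x$ and earlier coordinates. It contributes to $E$ the difference between itself and that polynomial. The vector $U(t;x)$ is obtained by evaluating the definitions. The last three components of $E$ are chosen so that at $u=U(t;x)$ they equal
\begin{equation}\label{eq:three}
q(t_0),\qquad q(t_1)-X(t_0;x),\qquad q(t_2)-X(t_0;x).
\end{equation}

In setting (II), the two defined coordinates are $X(t_1;x)$ and $X(t_2;x)$, and we use (\ref{eq:three}) as it stands. All degrees are at most $\nu\le d$.

In setting (I), write $X(t;x)=\sum_{j<\nu}c_j(x)t^j$ and $q(t)=t^\nu+\sum_{j<\nu}q_jt^j$. For each of the three choices $p_1\in\{t_0,t_1,t_2\}$ introduce the coordinates
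\begin{align*}
p_j&=p_1p_{j-1}, && j=2,\ldots,r,\\
\alpha_i&=p_r\alpha_{i+1}+\textstyle\sum_{j=0}^{r-1}c_{ir+j}(x)\,p_j, && i=r-1,\ldots,0,\\
\kappa_i&=p_r\kappa_{i+1}+\textstyle\sum_{j=0}^{r-1}q_{ir+j}\,p_j, && i=r-1,\ldots,0,
\end{align*}
where $p_0=1$, $\alpha_r=0$ and $\kappa_r=1$. This makes $9r$ coordinates in all. The definitions have degree at most two, and their values are affine in $x$. They give $\alpha_0=X(p_1;x)$ and $\kappa_0=q(p_1)$, so (\ref{eq:three}) is linear in $u$.

In both settings we number the coordinates so that (E1) holds, and (E2) is clear. The Jacobian of the first $s-3$ components of $E$ with respect to the defined coordinates, taken in the order of definition, is unit triangular. By the chain rule, its Schur complement in $\partial E/\partial u$ is the Jacobian of (\ref{eq:three}) with respect to $t$. That matrix is triangular with diagonal $q'(t_0),q'(t_1),q'(t_2)$, which proves (E3).
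\done
\end{proof}

If the coordinates of $u$ were new variables, their position in the order would matter. We replace them by large linear forms in $x$. Let $V$ be the $s\times n$ matrix with entries $V_{ji}=i^{\,j-1}$. For each $S\subseteq[n]$ of size $s$, the columns in $S$ form an invertible Vandermonde matrix $V_S$. Write $U(t;x)=A_tx+b_t$, and choose integers $G$ and $H$ as follows.
\begin{itemize}
\item $G$ bounds $\sqrt n$, $\|V\|$ and all $\|V_S^{-1}\|$, and also $\|A_t\|$ and $|b_t|$ for all $t\in[n]^3$.
\item $H$ bounds $G$ and $2d^2+1$, and also $\|\partial E/\partial x\|$ and $\|(\partial E/\partial u)^{-1}\|$ at all points $(x,U(t;x))$ with $t\in[n]^3$ and $|x|\le7G^3$.
\end{itemize}
The inverse exists because, by (E3), the determinant at these points is a nonzero integer.

Let $T$ be twice the Chebyshev polynomial of degree $d$, so that $T(\cos\phi)=2\cos d\phi$. For each $v\in[-1,1]$, the polynomial $T-v$ has $d$ distinct roots in $I$. Moreover, $|T'|\le2d^2$ on $[-1,1]$.

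\begin{definition}\label{def:f}
Put $M=4H^3$, $e(x)=E(x,MVx)$ and $w(x)=T((MVx)_1)-(MVx)_2$. The \emph{hard polynomial} is
\[ f=(\nu!)^2\Big(M^2\sum_{j=1}^{s}e_j^2-w^2\Big)\in\Z[x_1,\ldots,x_n]. \]
\end{definition}

\begin{remark}\label{rm:size}
The degree of $f$ is at most $2d$. In setting (I) with $d$ fixed, $f$ can be written out in time polynomial in $n$. Indeed, the coefficients of $q$ and $\nu!\,X$ have $O(n\log n)$ bits. The inverted matrices have size $s=O(\sqrt n)$ and determinants of absolute value at least $1$. By Cramer's rule we can take $G=2^{cn^2}$ and $H=2^{c'n^3}$ for suitable constants $c$ and $c'$. Finally, there are only $O(n^{2d})$ monomials.
\end{remark}

The polynomial $f$ does not depend on a variable order. From now on, fix an arbitrary order $x_{i_0}\prec x_{i_1}\prec\cdots\prec x_{i_{n-1}}$. We write a point as $(\tau,y,z)$, where $\tau=x_{i_0}$, $y_a=x_{i_a}$ for $a\in[m]$, and $z$ consists of the last $s$ variables. For $\tau$ near $0$, all roots of $q(t)-\tau$ are real and depend continuously on $\tau$. Let $\theta_i$ be the one near $i$.

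\begin{lemma}\label{lem:sheets}
For all $\tau$ close enough to $0$ and all distinct $a,b\in[m]$, there are an affine map $\sigma^{a,b}:\R^m\to\R^s$ and a polynomial $P^{a,b}\in\R[y]$ of degree at most $d$ with the following properties.
\begin{enumerate}
\item[(S1)] $f(\tau,y,\sigma^{a,b}(y))=-(\nu!\,P^{a,b}(y))^2$ for all $y$.
\item[(S2)] If $y\in[-1,1]^m$ and $P^{a,b}(y)=0$, then $f(\tau,y,z)>0$ for all $z$ in a punctured neighbourhood of $\sigma^{a,b}(y)$.
\item[(S3)] The coefficients of $P^{a,b}$ are the values at $(\tau,\theta_{i_a},\theta_{i_b})$ of rational functions over $\Q$ that do not depend on $a$, $b$ or $\tau$, and whose denominators do not vanish there. For $\tau=0$ we have $P^{a,b}=T(y_a)-y_b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be the set of indices of the variables in $z$, and let $\R^S\subseteq\R^n$ be the corresponding coordinate subspace. Put $t=(i_0,\theta_{i_a},\theta_{i_b})$ and regard
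\begin{equation}\label{eq:lin}
MVx=U(t;x),\qquad x=(\tau,y,z),
\end{equation}
as $s$ linear equations for $z$. For $\tau=0$ we have $t\in[n]^3$. Since $M\ge2G^2$, every $\xi\in\R^S$ then satisfies
\begin{equation}\label{eq:inv}
|(MV-A_t)\xi|\ge(M/G-G)|\xi|\ge M|\xi|/(2G).
\end{equation}
So the system is nonsingular for $\tau=0$, and hence for small $\tau$. Let $z=\sigma^{a,b}(y)$ be its solution and put $P^{a,b}(y)=w(\tau,y,\sigma^{a,b}(y))$.

We have $q(t_0)=0$ and $q(t_1)=q(t_2)=\tau=X(t_0;x)$. By (E2), $e$ vanishes at the solutions of (\ref{eq:lin}), which gives (S1). The first part of (S3) is Cramer's rule. For $\tau=0$, (E1) and (\ref{eq:lin}) give $(MVx)_1=y_a$ and $(MVx)_2=y_b$, which is the second part.

For (S2), consider the quadratic form
\[ W_x(\xi)=M^2|e'(x)\xi|^2-(w'(x)\xi)^2,\qquad \xi\in\R^S, \]
where $e'$ and $w'$ are the Jacobians. We claim that it is positive definite at $x=(\tau,y,\sigma^{a,b}(y))$ for all $y\in[-1,1]^m$ and all small $\tau$. By compactness it suffices to treat $\tau=0$.

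Write $x=\tilde x+\xi_0$ with $\tilde x=(0,y,0)$ and $\xi_0\in\R^S$. Then $|\tilde x|\le G$ and
\[ |(MV-A_t)\xi_0|=|b_t-(MV-A_t)\tilde x|\le3MG^2. \]
By (\ref{eq:inv}), $|\xi_0|\le6G^3$. So $|x|\le7G^3$, and the bound $H$ applies at $(x,MVx)=(x,U(t;x))$. Let $0\ne\xi\in\R^S$ and $\eta=MV\xi$, so that $|\xi|\le H|\eta|/M$. Then
\[ |e'(x)\xi|=\Big|\frac{\partial E}{\partial u}\eta+\frac{\partial E}{\partial x}\xi\Big|
\ge\frac{|\eta|}{H}-\frac{H^2|\eta|}{M}=\frac{3|\eta|}{4H}, \]
while $|w'(x)\xi|=|T'(y_a)\eta_1-\eta_2|\le H|\eta|$. Hence $W_x(\xi)\ge(9H^4-H^2)|\eta|^2>0$, as claimed.

If $P^{a,b}(y)=0$, then both $e$ and $w$ vanish at $x$. Therefore $f(x+\xi)=(\nu!)^2W_x(\xi)+O(|\xi|^3)$ for $\xi\in\R^S$, and (S2) follows.
\done
\end{proof}

\section{The Lower Bound}\label{sec:lower}

In this section, we first follow the crossings of the sheets through the levels and then show that every delineated cover must do the same.

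\begin{definition}\label{def:P}
For $2\le k\le m$ put $D_k=d^{\,2^{m-k}}$. For distinct $a,b\in[k]$ define $P_k^{a,b}\in\R[y_1,\ldots,y_k]$ by $P_m^{a,b}=P^{a,b}$ and
\[ P_{k-1}^{a,b}=\res\big(P_k^{k,b},P_k^{a,k},y_k\big)\qquad(3\le k\le m). \]
Here the Sylvester determinant is formed with formal degree $D_k$ for both arguments. We abbreviate $P_k=P_k^{k,1}$.
\end{definition}

The resultant of two forms of degree $D_k$ has degree $D_k^2=D_{k-1}$. So, by induction, $P_k^{a,b}$ has degree at most $D_k$ and the definition makes sense. Note that $D_2=D$.

\begin{example}
Let $m=3$ and $\tau=0$. The sheets $T(y_3)=y_1$ and $T(y_2)=y_3$ cross above the curve $T(T(y_2))=y_1$, which is the zero set of $P_2$. Within this slice, a cell could be bounded by the first sheet and ignore the second. The next lemma shows that for generic $\tau$ a bounding polynomial cannot contain one sheet without the other.
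\end{example}

\begin{lemma}\label{lem:P}
For all $\tau$ close enough to $0$, all $2\le k\le m$ and all distinct $a,b\in[k]$, the following hold.
\begin{enumerate}
\item[(P1)] The coefficient of $y_a^{D_k}$ in $P_k^{a,b}$ is a nonzero constant. For all values of the other variables in $[-1,1]$, there are $D_k$ distinct roots in $y_a$, and they lie in $I$.
\item[(P2)] $P_k^{a,b}$ is irreducible over $\CC$, and different pairs $(a,b)$ give non-proportional polynomials.
\item[(P3)] Let $\tau$ be transcendental over a subfield $K_0$ of $\R$. If $g\in K_0(\tau)[y_1,\ldots,y_k]$ is divisible by $P_k$, then it is divisible by $P_k^{a,b}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_k$ be the $2^{m-k}$-fold iterate of $T$. It has degree $D_k$. If $\beta$ runs over the roots of $T_k-y_b$, then $\prod_\beta(T_k(y_a)-\beta)$ is a nonzero constant times $T_k(T_k(y_a))-y_b$. By (S3), the product formula for resultants and induction, for $\tau=0$ the polynomial $P_k^{a,b}$ is a nonzero constant times
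\[ T_k(y_a)-y_b. \]
These polynomials satisfy (P1) and (P2).

The coefficients of $P_k^{a,b}$ are continuous in $\tau$, and its degree is at most $D_k$. Simple real roots persist under small perturbations, uniformly on the compact cube. So (P1) holds for small $\tau$. Non-proportionality is an open condition. So is irreducibility of the homogenization of degree $D_k$, because the reducible forms make up a finite union of images of products of projective spaces, which is closed. This gives (P2).

For (P3), let $L=K_0(\tau,\theta_1,\ldots,\theta_\nu)$. Choose a permutation $\gamma$ of $[m]$ that fixes $k+1,\ldots,m$ and has $\gamma(k)=a$ and $\gamma(1)=b$. By Lemma~\ref{lem:galois}, some automorphism of $L$ over $K_0(\tau)$ sends $\theta_{i_c}$ to $\theta_{i_{\gamma(c)}}$ for all $c\in[m]$. Let it act on coefficients. By (S3), it sends $P_m^{c,c'}$ to $P_m^{\gamma(c),\gamma(c')}$. Since $\gamma$ fixes the eliminated indices, Definition~\ref{def:P} gives the same rule at the levels $m-1,\ldots,k$. The automorphism thus fixes $g$ and sends its factor $P_k$ to $P_k^{a,b}$.
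\done
\end{proof}

The next lemma is the step that uses delineability.

\begin{lemma}\label{lem:cross}
Let $\tau$ be close enough to $0$ and transcendental over $K_0\subseteq\R$, and let $3\le k\le m$. Suppose $g\in K_0(\tau)[y_1,\ldots,y_k]$ is divisible by $P_k$ and delineable on a connected open set $B\subseteq\R^{k-1}$. Then $P_{k-1}$ has no zero in $B\cap I^{k-1}$.
\end{lemma}
\begin{proof}
Put $Q=P_k^{k-1,k}$, so that $P_{k-1}=\res(P_k,Q,y_k)$. By (P3), $Q$ divides $g$.

Suppose $P_{k-1}(y)=0$ with $y\in B\cap I^{k-1}$. By (P1), $P_k(y,\cdot)$ has degree $D_k$ and all its roots lie in $I$. Hence $P_k$ and $Q$ have a common zero $p=(y,\beta)\in I^k$. Since $g$ is delineable, $p$ has a neighbourhood in which each line parallel to the $y_k$-axis contains at most one zero of $g$. The root $\beta$ of $P_k(y,\cdot)$ is simple, so every such line close enough to $p$ contains a zero of $P_k$ in that neighbourhood. It follows that every real zero of $Q$ close enough to $p$ is a zero of $P_k$.

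By (P1), $\partial Q/\partial y_{k-1}\ne0$ at $p$. So the real zeros of $Q$ near $p$ form a graph over an open set of values of the variables other than $y_{k-1}$. By (R), $Q$ divides $P_k$. This contradicts (P2).
\done
\end{proof}

\begin{theorem}\label{th:main}
Let $f$ be the hard polynomial, and let $D=d^{\,2^{n-s-3}}$. Thus $D\ge d^{\,2^{n-9\sqrt n-21}}$ in setting (I), and $D=d^{\,2^{n-8}}$ in setting (II). In every variable order, every delineated cover for $f$ contains $D$ cells with pairwise different projections to the first three coordinates. Each of them has a bounding polynomial in those coordinates of degree at least $D$ and with more than $D/2$ terms.
\end{theorem}
\begin{proof}
Fix the order and the cover. Let $K_0$ be the field generated by the coefficients of all bounding polynomials. It is countable, so almost every $\tau$ is transcendental over it. By Fubini's theorem, for almost every $\tau$ the uncovered part of $\{f<0\}$ is null in the hyperplane $x_{i_0}=\tau$. Choose $\tau$ with both properties, close enough to $0$ for Lemmas~\ref{lem:sheets}--\ref{lem:cross}.

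Each cell that meets this hyperplane cuts out a delineated cell in the coordinates $(y,z)$, with bounding polynomials over $K_0(\tau)$. We work with these slices, number their levels so that $y_k$ has level $k$, and omit the argument $\tau$ of $f$. We prove the following statement for $k=m,\ldots,2$.
\begin{quote}
$(*_k)$ For almost every $y\in I^{k-1}$ and every root $\beta$ of $P_k(y,\cdot)$, there is a cell $C$ with $y\in C_{k-1}$ and $\ell_k(y)=\beta$. The bounding polynomial of this $\ell_k$ is divisible by $P_k$.
\end{quote}
There are finitely many bounding polynomials. So the second sentence follows from the first by (R), after discarding a null set of $y$.

\smallskip\noindent\emph{The case $k=m$.} Let $\sigma=\sigma^{m,1}$. For almost every $y\in I^{m-1}$, the uncovered part of $\{f<0\}$ is null in $\{y\}\times\R\times\R^s$. Fix such a $y$ and a root $\beta$ of $P_m(y,\cdot)$. Then $\beta\in I$. Put $z_0=\sigma(y,\beta)$.

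By (S1), $f(y,v,\sigma(y,v))<0$ for all $v>\beta$ close to $\beta$. Covered points are dense in the open subset $\{f<0\}$ of $\{y\}\times\R\times\R^s$. So there are covered points $(y,v_j,z_j)$ with $v_j>\beta$ that converge to $(y,\beta,z_0)$. After passing to a subsequence, they lie in one cell $C$.

We claim that $(y,\beta)\notin C_m$. Suppose otherwise. By (S2), there is $\rho>0$ with
\begin{equation}\label{eq:ball}
f(y,\beta,z)>0\quad\text{for }0<|z-z_0|\le\rho.
\end{equation}
Take $j$ so large that $|z_j-z_0|<\rho$ and that $f(y,v,z)>0$ whenever $\beta\le v\le v_j$ and $|z-z_0|=\rho$. The segment $\{y\}\times[\beta,v_j]$ lies in $C_m$, so the part of $C$ above it is connected. This part contains $(y,v_j,z_j)$. It has no point with $|z-z_0|=\rho$, because $f\le0$ on $C$. Hence $|z-z_0|<\rho$ on all of it. The fibre of $C$ above $(y,\beta)$ is then a nonempty open subset of that ball on which $f\le0$. This contradicts (\ref{eq:ball}).

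The fibre of $C_m$ above $y$ is thus an open interval that contains all $v_j$ but not $\beta$. Therefore $\ell_m(y)=\beta$.

\smallskip\noindent\emph{From $k$ to $k-1$, for $k\ge3$.} Call a cell \emph{marked} if its $\ell_k$ is finite and has a bounding polynomial divisible by $P_k$. By $(*_k)$ and (P1), the sets $C_{k-1}$ of the marked cells cover almost all of $I^{k-1}$. By Lemma~\ref{lem:cross}, they contain no zero of $P_{k-1}$ that lies in $I^{k-1}$.

For almost every $y\in I^{k-2}$, the nonempty fibres of these sets above $y$ are finitely many open intervals that cover almost all of $I$. Let $\beta$ be a root of $P_{k-1}(y,\cdot)$. It lies in $I$, and so in none of the intervals. One of the intervals contains points greater than $\beta$ and arbitrarily close to it. The lower endpoint of that interval is $\beta$, which proves $(*_{k-1})$.

\smallskip\noindent\emph{Counting.} Choose $y_1\in I$ for which $(*_2)$ holds. By (P1), $P_2(y_1,\cdot)$ has $D$ distinct real roots. Each is the lower endpoint of the fibre above $y_1$ of some $C_2$. The corresponding $D$ cells of the original cover have different projections to the coordinates $(\tau,y_1,y_2)$.

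Let $g$ be the bounding polynomial of one of these lower bounds in the original cover. The univariate polynomial $g(\tau,y_1,\cdot)$ is nonzero by delineability, and it is divisible by $P_2(y_1,\cdot)$. So it has at least $D$ distinct real roots, and $g$ has degree at least $D$. By Descartes' rule of signs, a nonzero polynomial with $j$ terms has at most $2j-1$ distinct real roots. Hence $g$ has more than $D/2$ terms.
\done
\end{proof}

\begin{remark}
The proof never uses the polynomials of the upper bounds $h_k$. Of the polynomial of a lower bound $\ell_k$, it uses only that its zero set in $C_{k-1}\times\R$ projects to $C_{k-1}$ in a locally injective way. Projective delineability \cite{Projective}, which lets roots pass through infinity, also has this property. Theorem~\ref{th:main} therefore remains true if the bounding polynomials are only projectively delineable.
\end{remark}

\section{Sample Cells and CDCL-Style Search}\label{sec:cdcl}

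In this section, we compare Theorem~\ref{th:main} with the sample-cell projection and then turn it into a bound on refutations.

We recall the cell $\samplecell(F,a)$ of \cite{LX}, for a finite set $F$ of nonzero polynomials in $\Z[x_1,\ldots,x_n]$ and a sample $a\in\R^{n-1}$. Every set below is replaced by its distinct non-constant irreducible factors, and polynomials free of the projected variable are passed down unchanged.
\begin{itemize}
\item $F_{n-1}$ is the McCallum projection of $F$. It consists of the coefficients, the discriminants and all pairwise resultants.
\item The \emph{sample interval} at level $k$ is determined by the real roots of the nonzero polynomials $g(a_1,\ldots,a_{k-1},\cdot)$ with $g\in F_k$. If $a_k$ is such a root, it is an equation $x_k=\Root(g,j)$. Otherwise it confines $x_k$ strictly between the nearest such roots below and above $a_k$, where they exist.
\item $F_{k-1}$ is the \emph{sample-cell projection} of $F_k$. For each $g\in F_k$ it contains some coefficients of $g$, always including the leading one, and the discriminant of $g$. It also contains the resultants of $g$ with those polynomials of the sample interval that differ from $g$.
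\end{itemize}
The cell $\samplecell(F,a)$ is the conjunction of the sample intervals at the levels $1,\ldots,n-1$. The next lemma is the open case of the correctness result in \cite{LX}. We include its short proof, which needs no assumption about polynomials that vanish identically over a point.

\begin{lemma}\label{lem:sample}
If some sample interval is an equation, then $\samplecell(F,a)$ is null. Otherwise it is a delineated cell containing $a$, and the irreducible factors of $F$ are delineable on it with pairwise disjoint sections.
\end{lemma}
\begin{proof}
The first statement is clear. For the second, we show by induction that the first $k$ sample intervals define a delineated cell $C_k$ that contains $(a_1,\ldots,a_k)$ and on which no element of $F_k$ has a zero. This is clear for $k=1$.

Assume it for $k-1$. The leading coefficients, discriminants and resultants in the projection of $F_k$ are nonzero polynomials with all their factors in $F_{k-1}$. So they have no zero on $C_{k-1}$. Each $g\in F_k$ therefore has constant degree and only simple roots over $C_{k-1}$, and is delineable there. A root function of $g$ never meets a bound of the sample interval unless it is that bound. Since $C_{k-1}$ is connected, it stays on the side on which it lies at the sample. This proves the claim for $k$. At level $n$ the same argument applies, with all pairwise resultants available.
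\done
\end{proof}

\begin{theorem}\label{th:upper}
Let $d\ge2$, $n\ge2$, and let $g\in\Z[x_1,\ldots,x_n]$ be nonzero of degree at most $2d$. In every variable order, the sectors on which $g<0$ above the open sample cells of $\{g\}$ form a delineated cover for $g$ with at most $d^{\,2^{n+3}}$ cells.
\end{theorem}
\begin{proof}
This is the standard degree count. Let $\Pi_n$ be the set of irreducible factors of $g$, and let $\Pi_{k-1}$ be the set of irreducible factors of the McCallum projection of $\Pi_k$. Then $F_k\subseteq\Pi_k$ for every sample. Almost every sample is a zero of no element of $\Pi_1\cup\cdots\cup\Pi_{n-1}$. By Lemma~\ref{lem:sample}, the sectors in the statement are delineated cells and cover almost all of $\{g<0\}$.

Let $\delta_k$ be the sum of the degrees in $\Pi_k$. For a polynomial of degree $\delta$, the degrees of the coefficients sum to at most $\delta^2$, and the discriminant has degree at most $\delta^2$. Its resultant with a polynomial of degree $\delta'$ has degree at most $\delta\delta'$. Hence $\delta_{k-1}\le2\delta_k^2$, and so $2\delta_k\le(4d)^{2^{n-k}}$. Each of the two bounds at level $k$ can be chosen in at most $\delta_k+1\le(4d)^{2^{n-k}}$ ways. The number of cells is therefore at most $(4d)^{2^{n+1}}\le d^{\,2^{n+3}}$.
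\done
\end{proof}

Now we turn to refutations. We say that a finite set $\Lambda$ of clauses \emph{refutes} a formula if their conjunction with it is unsatisfiable when the atoms are read as propositional variables. We count only the clauses of $\Lambda$, so decisions, restarts and clause learning cost nothing.

\begin{theorem}\label{th:lemmas}
Let $f$ and $D$ be as in Theorem~\ref{th:main}, and fix any order of $x_1,\ldots,x_n$.
\begin{enumerate}
\item Let $\Lambda$ refute $\Phi=(f<0)\land(f>0)$. Suppose that its clauses without the last variable are true almost everywhere. Suppose that every other clause has the form $\lnot C\lor c$, where $c$ is any clause and $C$ is a conjunction of literals in the first $n-1$ variables that defines a null set or a delineated cell on which $f$ is delineable.
\item Alternatively, let $\Lambda$ refute $\Psi=(f<0)\land(x_{n+1}^2<f)$, where $x_{n+1}$ comes last in the order. Suppose that its clauses without $x_{n+1}$ are true almost everywhere. Suppose that every other clause is valid and has the form $\lnot C\lor l$, where $l$ is $x_{n+1}^2<f$ or its negation and $C$ is a conjunction of literals that defines a null set or a delineated cell in $\R^n$.
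\end{enumerate}
In both cases, $\Lambda$ has at least $D$ clauses with pairwise different cells, each of which has a bounding polynomial of degree at least $D$ with more than $D/2$ terms.
\end{theorem}
\begin{proof}
In case 1, almost every $a\in\R^{n-1}$ satisfies all clauses without the last variable and lies in none of the null sets. Suppose such an $a$ lies in none of the delineated cells either. Evaluate the atoms without the last variable at $a$, and declare both literals of $\Phi$ true. This is possible because they have different atoms and, by (S2), $f$ involves the last variable. Any extension of this valuation satisfies $\Phi$ and $\Lambda$, a contradiction. So the delineated cells cover almost all of $\R^{n-1}$. The sectors above them on which $f<0$ form a delineated cover for $f$, and Theorem~\ref{th:main} applies.

In case 2, consider the delineated cells $C$ for which $\lnot C\lor\lnot(x_{n+1}^2<f)$ belongs to $\Lambda$. Validity at $x_{n+1}=0$ gives $f\le0$ on $C$. Almost every $a$ with $f(a)<0$ lies in one of these cells. Otherwise we could choose $a$ as before, evaluate the atoms without $x_{n+1}$ at $a$, and declare $x_{n+1}^2<f$ true, which would satisfy $\Psi$ and $\Lambda$. So these cells form a delineated cover for $f$, and Theorem~\ref{th:main} applies again.
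\done
\end{proof}

Case 1 allows every order of the variables. Case 2 fixes the last variable, but it asks nothing about how a cell was found, and it does not require the input polynomials to be delineable.

\begin{corollary}\label{cor:LX}
Let $d=2$ and $n\ge120$, so that $\Phi$ consists of two inequalities of degree at most four and has size polynomial in $n$. In every variable order, every run of the algorithm of \cite{LX} that reports $\Phi$ unsatisfiable computes at least $D\ge2^{2^{n-9\sqrt n-21}}$ different sample cells, each containing a polynomial with more than $D/2$ terms.
\end{corollary}
\begin{proof}
Let $\Lambda$ be the set of all explain clauses of the run. Every learnt clause is obtained by resolution from $\Phi$ and $\Lambda$. The run ends with a clause that is falsified by propagation alone, without decisions or variable assignments. So $\Lambda$ refutes $\Phi$.

An explain clause states that a set of literals, which has no solution above the sample, has no solution above the sample cell of its polynomials. If that cell is open, the clause is valid by Lemma~\ref{lem:sample}. Otherwise the cell is null, and the clause is true almost everywhere. At the last level the only polynomial is $f$. By Lemma~\ref{lem:sample}, case 1 of Theorem~\ref{th:lemmas} applies.
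\done
\end{proof}

\begin{remark}\quad
\begin{itemize}
\item By Corollary~\ref{cor:LX}, the running time of the algorithm of \cite{LX} is not singly exponential in the input size. Nor is the size of $\samplecell(F,a)$, written with expanded polynomials, bounded by a singly exponential function of $n$ and the size of $F$.
\item The formulas $\Phi$ and $\Psi$ are easy to refute by other means. For instance, a solver that knows that $f<0$ excludes $f>0$ refutes $\Phi$ at once. Theorem~\ref{th:lemmas} measures the cost of explaining conflicts by delineated cells.
\end{itemize}
\end{remark}

\section{Conclusions}\label{sec:conclusion}

A single quartic inequality can require $2^{2^{n-O(\sqrt n)}}$ delineated cells in every fixed variable order, and sample cells never need more than $2^{2^{n+3}}$. Within this model, smaller projections, auxiliary polynomials, overlapping cells and better variable orders can together lower the worst-case double exponent by at most $O(\sqrt n)$.

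The proof does not address cells whose bounding polynomials may have crossing sheets over the base, covers in which different cells use different variable orders, or changes of coordinates. A singly exponential method has to leave the model in some such way. We also do not know whether the term $O(\sqrt n)$ is needed in fixed degree.

\end{document}
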